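# Kendall ranks determine the distribution only up to dimension three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Kendall rank of a point $x$ under a distribution function $F$ on $\mathbb R^d$ is $\kappa_F(x)=\mathbb P(F(X)\le F(x))$. It records the level sets of $F$ and their probabilities, but not the values of $F$ on them. We ask whether $\kappa_F$ determines $F$, the margins being unknown. Among continuous distribution functions whose Kendall distribution function is strictly increasing, it does if and only if $d\le3$. The positive part rests on a sign property of the quadratic form behind Kendall's tau. In every dimension $d\ge4$ we construct a segment of distributions, with $\mathcal C^\infty$ positive densities on the open cube, different margins and different copulas, that give every point the same rank. This cannot happen for two densities that are continuous and positive on the closed cube.

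**Keywords** Kendall ordering · Multivariate ranks · Kendall distribution · Identifiability · Kendall tau.

**AMS Subject Classification:** 62H05; 60E05; 62G30

## 1 Introduction

This paper is about the information that survives when a multivariate distribution function (*d.f.*) is replaced by the ranks it induces.

### 1.1 Ranks of a univariate distribution

Let $X$ have a continuous *d.f.* $F$ on the line. The number $F(x)$ is a level, which orders the points. It is also a rank, the probability of the points that come before $x$, since $\mathbb P(F(X)\le F(x))=F(x)$. Ranks therefore determine the distribution.

In higher dimension these two roles separate. The rank is an increasing function of the level, but this function depends on $F$, and it is no longer clear that the level can be recovered.

### 1.2 Kendall ranks of a multivariate distribution

**Kendall rank.** Let $F$ be a continuous *d.f.* on $\mathbb R^d$, with probability measure $\mu_F$, and let $X\sim F$. The Kendall *d.f.* and the Kendall rank function of $F$ are

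$$K_F(t)=\mathbb P(F(X)\le t),\qquad \kappa_F=K_F\circ F. \tag{1}$$

**The question.** Berthet and Fort [2] build a generator and a rank map $x\mapsto(z_1,z_2)$ for smooth distributions on $\mathbb R^2$. Their first rank is $z_1=\kappa_F(x)$, and $z_2$ locates $x$ along its level curve, called a Q-curve. They note that the Q-curves, labelled by the values of $F$, determine $F$ [2, Proposition 4]. Their generator, however, labels these curves by probabilities, and so do their risk areas $\{\kappa_F\le z_1\}$ [2, Definition 26]. Do the risk areas alone determine the distribution? The question makes sense in any dimension.

**The classes $\mathbb K_d$ and $\mathbb F_d$.** Write $\mathbb K_d$ for the continuous *d.f.*'s on $\mathbb R^d$ such that $K_F$ is strictly increasing on $[0,1]$. This condition ensures that $\kappa_F$ and $F$ order the points in the same way. It holds for every law carried by an open rectangle and having a positive density there. Write $\mathbb F_d\subset\mathbb K_d$ for the *d.f.*'s of the laws on $(0,1)^d$ with a positive $\mathcal C^\infty$ density.

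**Theorem 1.** *The map $F\mapsto\kappa_F$ is one to one on $\mathbb K_d$ if and only if $d\le3$, and the same is true on $\mathbb F_d$. More precisely:*

*(i) If $d\le3$ and $F,G\in\mathbb K_d$ satisfy $\kappa_F=\kappa_G$, then $F=G$.*

*(ii) If $d\ge4$, there are $\varepsilon>0$ and a family $F_\theta\in\mathbb F_d$, affine in $\theta\in[-1,1]$, such that $\kappa_{F_\theta}$ does not depend on $\theta$. The $F_\theta$ have pairwise distinct copulas, and*

$$F_\theta(x)/F_0(x)\to1+\varepsilon\theta\quad\text{as }F_0(x)\downarrow0. \tag{2}$$

Such examples must degenerate at the boundary.

**Theorem 2.** *Let $d\ge1$ and let $F,G$ be the d.f.'s of two laws on $[0,1]^d$ whose densities are continuous and positive on the closed cube. If $\kappa_F=\kappa_G$ then $F=G$.*

### 1.3 Comments

First, part (i) needs no density. Some assumption on $K_F$ is necessary, since all continuous countermonotone laws on $\mathbb R^2$ have $\kappa_F\equiv1$.

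Second, in the setting of [2] the first rank determines everything else: the second rank, the generator and the quantile transform. For a differentiable $K_F$ as in Corollary 4 below, the reconstruction is explicit.

Third, the margins are part of the unknown. On $\mathbb K_d$, equal ranks force $G=h\circ F$ for an increasing $h$, so one common margin would already give $F=G$. By (2), all the margins change along our family.

Lastly, the problem is invariant under increasing changes of each coordinate, so the examples can be moved to $\mathbb R^d$. No procedure that uses a model only through the ranks it assigns can distinguish the models $F_\theta$.

### 1.4 Some related results

The function $K_F$ was introduced in [7] and studied in any dimension in [1]. The rank $\kappa_F$ underlies the Kendall return periods of hydrology [14] and the quantiles of [5]. It is also the aggregation function of [3] and the forecast calibration statistic of [15].

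The closest identification results concern $K_F$. It does not determine the copula in general [13], but it determines an Archimedean copula. This was proved in [7] for $d=2$, in [6] for $d=3$, and recently by Dietrich [4] for all $d$. Our problem is complementary: the level sets are given and of arbitrary shape, while $K_F$ is unknown. Here the restriction to $d\le3$ cannot be lifted. The analogous characterization problem for halfspace depth has a negative answer [11]. We know of no earlier result on the injectivity of $F\mapsto\kappa_F$.

We use three known ideas, in forms proved below. They are integration by parts for copulas [10], with the resulting expression for $K_F$ [8]; Nelsen's reduction of the trivariate Kendall tau to pairwise ones [12]; and the recursion on the dimension of [9], recalled in [3, (2.3)].

### 1.5 Overview

Section 2 proves Theorem 1(i). In Section 3 we describe the effect of relabelling the level sets by a linear differential operator, and prove Theorem 2. Section 4 constructs the family of Theorem 1(ii).

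Throughout, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Margins are indicated by bracketed subscripts.

## 2 Identification up to dimension three

In this section we show that the quadratic form $\nu\mapsto\iint\mathbf 1_{y\le x}\,d\nu(y)\,d\nu(x)$ has a sign on differences of *d.f.*'s with the same level sets.

### 2.1 Energy along Q-curves

**Lemma 3.** *Let $M$ be a bivariate copula. The image of $\partial_1M\,\partial_2M\,dx$ under $M$ is $(K_M(t)-t)\,dt$. Moreover, let $u$ be Lipschitz on $[0,1]$ with $u(0)=u(1)=0$, and assume that $u\circ M$ is the cumulative function of a finite signed measure $\nu$ on $(0,1]^2$. Then*

$$\int u(M)\,d\nu=-\int_0^1u'(t)^2\,(K_M(t)-t)\,dt. \tag{3}$$

*Proof.* Let $\Phi,\Psi$ be Lipschitz on $[0,1]^2$, with $\Psi$ the cumulative function of a finite signed measure on $(0,1]^2$. Write $\Phi(x)=\Phi(x_1,1)-\int_{x_2}^1\partial_2\Phi(x_1,s)\,ds$. For fixed $s$, the first margin of $\mathbf 1_{x_2\le s}\,d\Psi$ has density $\partial_1\Psi(\cdot,s)$. Fubini's theorem gives

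$$\int\Phi\,d\Psi=\int_0^1\Phi(s,1)\,\partial_1\Psi(s,1)\,ds-\int\partial_2\Phi\,\partial_1\Psi\,dx. \tag{4}$$

With $\Psi=M$ and $\Phi=\phi\circ M$, $\phi\in\mathcal C^1$, this reads

$$\int\phi'(M)\,\partial_1M\,\partial_2M\,dx=\int_0^1\phi\,dt-\int\phi\,dK_M=\int_0^1\phi'(t)(K_M(t)-t)\,dt,$$

which is the first claim.

In particular $u$ is differentiable at $M(x)$ for almost every $x$ such that $\partial_1M\,\partial_2M>0$. Also $\partial_i(u\circ M)=0$ wherever $\partial_iM=0$. Hence

$$\partial_1(u\circ M)\,\partial_2(u\circ M)=u'(M)^2\,\partial_1M\,\partial_2M\quad\text{a.e.}$$

Now take $\Phi=\Psi=u\circ M$ in (4). The boundary term is $\int_0^1uu'=0$, and (3) follows. □

### 2.2 Identification property

*Proof of Theorem 1(i).* The case $d=1$ is trivial, so let $d\in\{2,3\}$. Put $M=(F+G)/2$ and $\nu=(\mu_G-\mu_F)/2$. Since $K_F$ and $K_G$ are strictly increasing, $F$, $G$ and $M$ all order the points as $\kappa_F$ does. Hence

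$$F=M-u(M),\qquad G=M+u(M)$$

for a function $u$ defined on the range of $M$, which contains $(0,1)$. Both $t\pm u(t)$ are increasing with values in $[0,1]$. So $u$ is 1-Lipschitz and extends to $[0,1]$ with $u(0)=u(1)=0$. Next,

$$2\nu(M\le M(x))=\kappa_G(x)-\kappa_F(x)=0$$

for all $x$, so

$$\text{the image of }\nu\text{ under }M\text{ is zero.} \tag{5}$$

Transforming each coordinate by the corresponding margin of $M$, we may assume that $M$ is a copula. Then (5) still holds, $\nu$ has cumulative function $u\circ M$, and $|\nu|\le\mu_M$.

By (5), $\int u(M)\,d\nu=0$. If $x,y\in\mathbb R^3$ have no equal coordinates, then

$$\sum_{i<j}\mathbf 1\{(x_i-y_i)(x_j-y_j)>0\}=1+2\cdot\mathbf 1\{x\le y\text{ or }y\le x\}.$$

When $d=3$, integrate this identity against $\nu\otimes\nu$. Ties are negligible and $\nu$ has total mass zero, so

$$\sum_{i<j}\int u(M_{[ij]})\,d\nu_{[ij]}=2\int u(M)\,d\nu=0.$$

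For $d=2$ as well as $d=3$, Lemma 3 therefore yields

$$\int_0^1u'(t)^2\lambda(t)\,dt=0,\qquad \lambda(t)=\sum_{i<j}\big(K_{M_{[ij]}}(t)-t\big). \tag{6}$$

Each term of $\lambda$ is nonnegative. Indeed, if $U\sim M$, the event $\{M_{[ij]}(U_i,U_j)\le t\}$ contains both $\{U_i\le t\}$ and $\{U_j\le t\}$. Thus $u'=0$ a.e. on $\{\lambda>0\}$.

Suppose that $\lambda(t)=0$ with $0<t<1$. The same inclusions show that all the events $\{U_i\le t\}$ coincide almost surely, so $M(t,\dots,t)=t$. Almost surely, either $U_1<t$ and then $M(U)<t$, or all $U_i>t$ and then $M(U)\ge t$. By (5),

$$u(t)=\nu(x_1<t)=\nu(M<t)=0.$$

We conclude that $uu'=0$ a.e. on $(0,1)$. Hence $u^2$ is constant and $u=0$. □

### 2.3 Inversion formula on $\mathbb R^2$

**Corollary 4.** *Let $F$ be the d.f. of a law with positive density on an open rectangle of $\mathbb R^2$. Assume that $K_F$ has a continuous positive derivative on $(0,1)$, and write $\kappa=\kappa_F$. The image of $\partial_1\kappa\,\partial_2\kappa\,dx$ under $\kappa$ has a continuous positive density $\Lambda$ on $(0,1)$, and on the rectangle*

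$$F(x)=\kappa(x)-\int_0^{\kappa(x)}\exp\Big(-\int_s^{\kappa(x)}\frac{dz}{\Lambda(z)}\Big)ds. \tag{7}$$

*Proof.* Change variables by the margins and apply the first claim of Lemma 3. This gives $\Lambda(K_F(t))=K_F'(t)(K_F(t)-t)$. It is positive because $\{F<t<F_{[1]}\}$ meets the rectangle in a nonempty open set. The function $q(z)=z-K_F^{-1}(z)$ thus solves $q'=1-q/\Lambda$ with $q(0+)=0$. Solve this equation from $z_0>0$ and let $z_0\downarrow0$. Since $F=\kappa-q(\kappa)$, we get (7). □

**Example 5.** For the uniform law on the square, $z=t-t\log t$ and $\Lambda(z)=t\log^2t$. The integral in (7) equals $-F\log F$, as it should.

## 3 Relabelling the level sets

### 3.1 The Kendall operator

For $I\subset\{1,\dots,d\}$ write $\partial_I=\prod_{i\in I}\partial_i$, and let $D=\partial_1\cdots\partial_d$. The chain rule gives

$$D(u\circ S)=\sum_{j=1}^du^{(j)}(S)\,\Sigma_j[S],\qquad \Sigma_j[S]=\sum_{|\pi|=j}\ \prod_{I\in\pi}\partial_IS, \tag{8}$$

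where $\pi$ runs over the partitions of $\{1,\dots,d\}$ into $j$ blocks.

**Definition 6.** *Let $\mathbb S_d$ be the set of d.f.'s $S$ of laws on $(0,1]^d$ such that $S$ is $\mathcal C^\infty$ and $DS>0$ on $(0,1]^d$, upper faces included.*

For $S\in\mathbb S_d$ all the $\partial_IS$ are positive, and $\{S\ge t\}$ is a compact subset of $(0,1]^d$ for $t>0$. Write $x=(x',x_d)$. When $S(x',1)>t$, define $r_t(x')$ by $S(x',r_t(x'))=t$. If $g$ is continuous on $(0,1]^d$, the image of $g\,dx$ under $S$ has on $(0,1)$ the continuous density

$$\langle g\rangle(t)=\int_{S(x',1)>t}\frac{g}{\partial_dS}\big(x',r_t(x')\big)\,dx'. \tag{9}$$

If $g$ is $\mathcal C^\infty$, so is $\langle g\rangle$. Indeed, every point of $\{S<1\}$ has a coordinate $x_i<1$, which can locally be replaced by $S$, and a partition of unity reduces the claim to differentiation under the integral.

For $u\in\mathcal C^\infty((0,1])$ and $0<t<1$, set

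$$L_Su(t)=u(1)-\int_{S>t}D(u\circ S)\,dx.$$

When $u\circ S$ is a *d.f.*, $L_Su(t)$ is the probability that it gives to $\{S\le t\}$.

**Proposition 7.** *Let $S\in\mathbb S_d$. There are nonnegative $\mathcal C^\infty$ functions $a_0=1,a_1,\dots,a_{d-1}$ on $(0,1)$ such that $L_Su=\sum_{k<d}a_ku^{(k)}$. With $a_d=0$ and $b_j=\langle\Sigma_j[S]\rangle$, they satisfy*

$$b_j=a_{j-1}+a_j'\quad(1\le j\le d),\qquad t^k+k!\,a_k(t)\le K_S(t)^k\quad(1\le k<d). \tag{10}$$

*In particular $a_k(0+)=a_k(1-)=0$ for $k\ge1$. If $d=4$, then moreover*

$$a_3'\le a_2. \tag{11}$$

*Proof.* For $d=1$ we have $L_Su=u$. For $d\ge2$, integrate in $x_d$ from $r_t(x')$ to $1$:

$$L_Su=L_{S(\cdot,1)}u+\big\langle\partial_dS\cdot\partial_1\cdots\partial_{d-1}(u\circ S)\big\rangle. \tag{12}$$

By the chain rule, the last term is a combination of $u',\dots,u^{(d-1)}$ with nonnegative coefficients. The expansion of $L_S$ follows by induction. Its coefficients are unique, so they do not depend on the order of the variables.

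By (8), $(L_Su)'=\sum_jb_ju^{(j)}$. Taking $u=t,t^2,\dots$ in turn shows that the $a_k$ are smooth, and comparing coefficients gives the identities in (10).

The function $S^k$ is the *d.f.* of the coordinatewise maximum of $k$ independent copies of $X\sim S$. This maximum lies in $\{S\le t\}$ only if each copy does. So $L_Su\le K_S^k$ for $u(t)=t^k$, which gives the inequalities in (10).

Finally let $d=4$. The coefficient of $u''$ in (12) shows that

$$a_2\ge\big\langle\partial_4S\,(\partial_{12}S\,\partial_3S+\partial_{13}S\,\partial_2S+\partial_{23}S\,\partial_1S)\big\rangle.$$

Sum over the four choices of the last variable. Each of the six terms of $\Sigma_3[S]$ appears twice, so $4a_2\ge2b_3=2(a_2+a_3')$. □

### 3.2 Densities positive on the closed cube

*Proof of Theorem 2.* Let $d\ge2$. As in Section 2.2, $G=h\circ F$, and $\mu_F,\mu_G$ have the same image under $F$. Here $h=G_{[1]}\circ F_{[1]}^{-1}$ is $\mathcal C^1$. The assumption on the densities gives, for every $I$,

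$$F\asymp\prod_ix_i,\qquad \partial_IF\asymp\partial_IG\asymp\frac F{\prod_{i\in I}x_i},\qquad \partial_IF\sim\frac F{\prod_{i\in I}x_i}\ \text{ as }x\to0. \tag{13}$$

We claim that $h\in\mathcal C^d(0,1)$ and $|h^{(j)}(t)|\le Ct^{1-j}$ for $1\le j\le d$. Suppose that $h$ is $\mathcal C^j$ and that the bounds of order less than $j$ hold. Expand $\partial_1\cdots\partial_jG$ by the chain rule and solve for $h^{(j)}(F)$. Then (13) gives the bound of order $j$. If $j<d$, the resulting expression is $\mathcal C^1$ in $x_{j+1}$, and $\partial_{j+1}F>0$, so $h$ is $\mathcal C^{j+1}$. The claim follows by induction.

Put $u(t)=h(t)-t$. Formula (9) still applies to $F$, and the equality of the two image measures reads

$$\sum_{j=1}^db_ju^{(j)}=0,\qquad b_j=\langle\Sigma_j[F]\rangle, \tag{14}$$

with continuous positive coefficients. The ratio $t^{d-j}b_j/b_d$ is the mean of $F^{d-j}\Sigma_j[F]/\Sigma_d[F]$ on $\{F=t\}$ for the measure

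$$\partial_1F\cdots\partial_{d-1}F\,dx'\asymp t^{d-1}\frac{dx'}{x_1\cdots x_{d-1}}.$$

In logarithmic coordinates one sees that, as $t\to0$, this measure has total mass of order $t^{d-1}\log^{d-1}(1/t)$. For fixed $\eta>0$, the part where $\max_ix_i\ge\eta$ has mass $O(t^{d-1}\log^{d-2}(1/t))$. By (13), the averaged function is bounded and tends, as $x\to0$, to the number $s(d,j)$ of partitions of $\{1,\dots,d\}$ into $j$ blocks. Hence $t^{d-j}b_j/b_d\to s(d,j)$.

Let $\vartheta=t\,\frac d{dt}$, so that $\vartheta^du=\sum_js(d,j)t^ju^{(j)}$. Equation (14) becomes

$$\vartheta^du=\sum_{j=1}^{d-1}o(1)\,\vartheta^ju\qquad(t\to0).$$

The function $W=\sum_{j=1}^{d-1}4^j|\vartheta^ju|$ therefore satisfies $|\vartheta W|\le W/2$ a.e. on some interval $(0,t_0]$. There $W(t)\ge W(t_0)(t/t_0)^{1/2}$. But the claim gives $W(t)=O(t)$, so $W(t_0)=0$. Uniqueness for the linear equation (14) yields $u'=0$, hence $u=0$. □

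## 4 Distributions with the same ranks

In this section we build a *d.f.* whose level sets can be relabelled without changing their probabilities, and whose density stays positive under this relabelling.

### 4.1 Geometry of two antichains

**Proposition 8.** *There exists $S\in\mathbb S_4$ such that*

$$K_S(t)\le Ct^{5/6}\quad\text{for }0<t<1, \tag{15}$$

$$a_3(t)\ge ct^{8/3}\quad\text{for all small }t, \tag{16}$$

$$S^{7/6-j}\,\Sigma_j[S]\le C\,DS\quad\text{on }(0,1]^4,\ \text{for }j=2,3. \tag{17}$$

By (10) and (11), the bound (15) implies $a_3\le Ct^{8/3}$. So (16) asks $a_3$ to be as large as possible. To achieve this we place mass near one decreasing curve in the coordinates $(1,2)$ and near another in the coordinates $(3,4)$. The maximum of two comparably remote points, one from each curve, is then still at a low level. This is where four coordinates are used.

We work in the variables $\xi_i\in(-\infty,+\infty]$ given by $x_i=\Gamma(\xi_i)$, where $\Gamma(\xi)=\frac12+\frac1\pi\arctan\xi$. This change affects neither $K_S$, nor the $a_k$, nor (17). Note that $\Gamma(-s)\asymp1/s$ for $s\ge1$, and that $1/\xi_i$ is a smooth function of $x_i$ near $x_i=1$.

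**Definition 9.** *Let $\sigma$ be the $\mathcal C^\infty$ d.f. of a law on $[0,1]$. Let $Z_1,\dots,Z_4\sim\sigma$ and $\rho$ be independent, with $1/\rho$ uniform on $(0,1)$. Let $H_1$ be the d.f. of $(Z_1-\rho,\ Z_2+\rho,\ Z_3-2\rho,\ Z_4)$, that is*

$$H_1(\xi)=\sigma(\xi_4)\int_1^\infty\sigma(\xi_1+s)\,\sigma(\xi_2-s)\,\sigma(\xi_3+2s)\,\frac{ds}{s^2}. \tag{18}$$

*Set $H_2(\xi)=H_1(\xi_3,\xi_4,\xi_1,\xi_2)$, $H_0(\xi)=\prod_i\Gamma(\xi_i)$, and*

$$H=\tfrac13(H_0+H_1+H_2),\qquad S=\tfrac14\big(H_0^3+H_1^3+H_2^3+H^{7/2}\big). \tag{19}$$

Let us check that $H_1$ is smooth in $x$ up to the upper faces. On $\{\xi_1,\xi_3>-N\}$, $N\ge1$, split the integral in (18) at $s=N+1$. The first part is smooth and does not depend on any variable that exceeds $N+2$. The second part is a smooth function of $\xi_2$ alone. For $\xi_2\ge N+2$ it equals $(N+1)^{-1}-\mathbb E(\xi_2-Z_2)^{-1}$, which is smooth in $1/\xi_2$ up to $0$.

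Thus $H\in\mathbb S_4$. The first four derivatives of $t^{7/2}$ are positive, so $H^{7/2}\in\mathbb S_4$ by (8). It follows that $S\in\mathbb S_4$. Clearly $S\asymp H^3$.

**Lemma 10.** *For $k\in\{1,3\}$, $l\in\{0,1,2\}$ and $r>0$, we have $\mu_{H_l^k}(H\le r)\le Cr^{k-1/2}$.*

*Proof.* Under $\mu_{H_0^k}$, the variable $H_0^k$ is a product of four independent uniform variables. It has a negative moment of order $1-1/(2k)$. Since $H_0\le3H$, Markov's inequality settles the case $l=0$.

By symmetry it remains to treat $l=1$. Let $\xi\sim H_1^k$ be the maximum of $k$ independent copies of the vector in Definition 9. Let $\rho_-$ and $\rho_+$ be the least and the greatest of the $k$ values of $\rho$. The variable $V=\sigma(\xi_4)$ is independent of these values and has density $kv^{k-1}$ on $(0,1)$. We have $\xi\ge(-\rho_-,\rho_+,-2\rho_-,0)$. Restricting (18) to $\rho_-+1\le s\le\rho_+-1$, we get

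$$H_0(\xi)\ge\frac c{\rho_-^2},\qquad H_1(\xi)\ge V\Big(\frac1{\rho_-}-\frac1{\rho_+}-\frac2{\rho_-^2}\Big).$$

So $H(\xi)\le r$ implies $1/\rho_-\le Cr^{1/2}$ and $1/\rho_--1/\rho_+\le Cr/V$. The $k$ values of $1/\rho$ are independent and uniform. Given $V$, this event therefore has probability at most $Cr^{1/2}(r/V)^{k-1}$. Finally $\mathbb EV^{1-k}=k$. □

*Proof of Proposition 8.* **Upper bound.** Lemma 10 with $k=1$ gives $K_H(r)\le Cr^{1/2}$. By (10) and (11), the coefficients of order $1,2,3$ of $L_H$ are at most $Cr^{1/2}$, $Cr$ and $Cr^2$. Applying $L_H$ to $u(r)=r^{7/2}$,

$$\mu_{H^{7/2}}(H\le r)\le C\big(r^{7/2}+r^{1/2}r^{5/2}+r\,r^{3/2}+r^2r^{1/2}\big)\le Cr^{5/2}.$$

Together with Lemma 10 for $k=3$, this gives $\mu_S(H\le r)\le Cr^{5/2}$. As $S\asymp H^3$, (15) follows.

**Lower bound.** For $N\ge3$ consider the points

$$\xi=(-\alpha,\ \alpha+\ell,\ -\beta,\ \beta+\ell'),\qquad \alpha,\beta\in[N,3N/2],\quad \ell,\ell'\in[2,N].$$

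There $\sigma(\xi_4)=1$, and $\sigma(\xi_3+2s)=1$ whenever $\sigma(\xi_1+s)>0$. Hence

$$H_1(\xi)=\mathbb E\frac1{Z_1-\xi_1}-\mathbb E\frac1{\xi_2-Z_2}\asymp\frac\ell{N^2},\qquad \partial_1H_1\asymp\partial_2H_1\asymp\frac1{N^2},$$

with derivatives taken in $\xi$. Likewise $H_2\asymp\ell'N^{-2}$ and $\partial_3H_2\asymp N^{-2}$, while $H_0\le CN^{-2}$. So, with constants independent of $N$,

$$c_1\frac{(\ell+\ell')^3}{N^6}\le S\le C_1\frac{(\ell+\ell')^3}{N^6},\qquad \partial_iS\ge\frac c{N^6}\quad(i=1,2,3).$$

Given a small $t$, choose $N^6=126\,C_1/t$. If $\ell\le3$, then $S<t$ at $\ell'=2$ and $S>t$ at $\ell'=N$. Inside our region, the surface $\{S=t\}$ thus covers a set of $(\xi_1,\xi_2,\xi_3)$ of volume at least $N^2/4$. By (9) and (10),

$$a_3(t)=b_4(t)=\int_{S=t}\partial_1S\,\partial_2S\,\partial_3S\,d\xi_1d\xi_2d\xi_3\ge cN^{2-18}\ge ct^{8/3}.$$

**Density bound.** We have $0\le\partial_IH_l\le3\,\partial_IH$ for all $I$, including $I=\emptyset$, and $H\le1$. The chain rule applied to (19) gives, for $I\ne\emptyset$,

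$$\partial_IS\le C\sum_{\pi}H^{3-|\pi|}\prod_{I'\in\pi}\partial_{I'}H,$$

where $\pi$ runs over the partitions of $I$. Multiplying these bounds, $\Sigma_j[S]\le C\sum_iH^{3j-i}\,\Sigma_i[H]$. Since $S\asymp H^3$,

$$S^{7/6-j}\,\Sigma_j[S]\le C\sum_{i=1}^4H^{7/2-i}\,\Sigma_i[H]\le C\,D(H^{7/2})\le C\,DS.\qquad\square$$

### 4.2 Rank equation in dimension $d$

Fix $S$ as in Proposition 8, with its coefficients $a_k,b_j$, and return to the variables $x\in(0,1]^4$. Let $n=d-4$. For $y\in(0,1)^n$ put $Y=y_1\cdots y_n$, with $Y=1$ if $n=0$, and write $\mathbb E$ for the Lebesgue integral in $y$. All our distributions will have the level sets of

$$T(x,y)=Y\,S(x).$$

Let $Jv(t)=\int_0^tv(s)\,ds/s$. If $v\in\mathcal C^\infty(0,1)$ has $v(0+)=0$ and a bounded derivative, then $\partial_{y_1}\cdots\partial_{y_n}(J^nv)(T)=v(T)/Y$. Hence, on $(0,1)^d$,

$$D\big((J^nv)\circ T\big)=\sum_{j=1}^4Y^{j-1}v^{(j)}(T)\,\Sigma_j[S]. \tag{20}$$

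Extend all $a_k,b_j$ by zero on $[1,\infty)$ and define, for $0<t<1$,

$$A_k(t)=\mathbb E\big[Y^{k-1}a_k(t/Y)\big],\qquad B_j(t)=\mathbb E\big[Y^{j-2}b_j(t/Y)\big].$$

The image of $Y^{j-1}\Sigma_j[S]\,dx\,dy$ under $T$ has density $B_j$. So the image under $T$ of the measure with density (20) has density $\sum_jB_jv^{(j)}$, and we must solve

$$\sum_{j=1}^4B_j\,v^{(j)}=0. \tag{21}$$

**Lemma 11.** *The functions $A_k,B_j$ are nonnegative and $\mathcal C^\infty$ on $(0,1)$, with*

$$B_j=A_{j-1}+A_j'\quad(j\le3),\qquad B_4=A_3>0,\qquad A_3'\le A_2. \tag{22}$$

*The ratios $B_j/B_4$ are bounded on $[1/2,1)$, and for small $t$*

$$A_0\le Ct^{-1/6},\qquad A_1\le Ct^{5/6},\qquad A_2\le Ct^{5/3},\qquad A_3\asymp t^{8/3}. \tag{23}$$

*Proof.* The ratios $\Sigma_j[S]/\Sigma_4[S]$ are bounded on the compact set $\{S\ge1/2\}$. So $b_j\le Cb_4$ on $[1/2,1)$, and then $B_j\le CB_4$ there, since only $Y>1/2$ contributes.

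By (10), the extended $a_k$, $k\ge1$, are thus locally Lipschitz on $(0,\infty)$. Differentiating under $\mathbb E$ turns (10) and (11) into (22). For $n\ge1$, smoothness follows from

$$A_k(t)=\frac{t^k}{(n-1)!}\int_t^1a_k(s)\log^{n-1}(s/t)\,\frac{ds}{s^{k+1}}.$$

By (10), (11) and (15) we have $a_1\le Ct^{5/6}$, $a_2\le Ct^{5/3}$ and $a_3\le Ct^{8/3}$ on $(0,\infty)$. Also $a_0\le t^{-1/6}$. The upper bounds in (23) follow because $\mathbb EY^{-5/6}<\infty$. The lower bound follows from (16) on restricting to $Y\ge1/2$. □

**Proposition 12.** *Equation (21) has a solution $v\in\mathcal C^\infty(0,1)$ with $v(0+)=0$, $v'(0+)=1$ and, on $(0,1)$,*

$$|v'|\le C,\qquad |v''|\le Ct^{-5/6},\qquad |v'''(t)|+\int_t^1|v^{(4)}|\le Ct^{-11/6}. \tag{24}$$

*Proof.* By (22), equation (21) is the derivative of

$$A_3v'''+A_2v''+E_v=0,\qquad E_v(t)=A_1(t)v'(t)+\int_0^tA_0v'. \tag{25}$$

We first solve (25) on a small interval $(0,t_0]$. Consider the Banach space of continuous functions $w$ on $(0,t_0]$ with finite norm $\|w\|=\sup t^{5/6}|w(t)|$. To $w$ associate

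$$v(t)=t+\int_0^t(t-s)w(s)\,ds,\qquad \mathcal Tw(t)=-\int_0^t\exp\Big(-\int_s^t\frac{A_2}{A_3}\Big)\frac{E_v(s)}{A_3(s)}\,ds.$$

Since $A_3'\le A_2$, the exponential is at most $A_3(s)/A_3(t)$. By (23), $|E_v(s)|\le Cs^{5/6}\sup|v'|$. Therefore

$$|\mathcal Tw(t)|\le\frac{Ct^{11/6}}{A_3(t)}\sup|v'|\le Ct^{-5/6}\sup|v'|,$$

with $C$ independent of small $t_0$. The same estimate applies to differences, and $\sup|v'-\tilde v'|\le6t_0^{1/6}\|w-\tilde w\|$. So $\mathcal T$ is a contraction for small $t_0$.

Its fixed point gives a solution of (25), hence of (21), with $v(0+)=0$, $v'(0+)=1$ and $|v''|\le Ct^{-5/6}$. Then (25) and (23) give $|v'''|\le Ct^{-11/6}$. By (22) and (23), the integrals of $B_1,B_2,B_3$ over $[t,2t]$ are at most $Ct^{5/6}$, $Ct^{5/3}$ and $Ct^{8/3}$. Hence, for $2t\le t_0$, equation (21) yields

$$\int_t^{2t}|v^{(4)}|\le Ct^{-8/3}\big(t^{5/6}+t^{5/3}t^{-5/6}+t^{8/3}t^{-11/6}\big)\le Ct^{-11/6}.$$

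Equation (21) is linear with smooth coefficients and $B_4>0$, so $v$ extends smoothly to $(0,1)$. The ratios $B_j/B_4$ are bounded on $[t_0/2,1)$, so $v',\dots,v^{(4)}$ are bounded there by Gronwall's lemma. Summing over dyadic intervals completes the proof of (24). □

### 4.3 The segment of distributions

We control $v^{(4)}$ only in integral. To keep the densities positive, we add to all members of the family a common term whose fourth derivative dominates $|v^{(4)}|$.

*Proof of Theorem 1(ii).* Let $v$ be given by Proposition 12. Define $\psi\in\mathcal C^\infty(0,1)$ by

$$\psi^{(4)}=\big(1+(v^{(4)})^2\big)^{1/2},\qquad \psi'''(1-)=\psi''(1-)=0,\qquad \psi'(0+)=\psi(0+)=0.$$

By (24) and successive integrations, $\psi$ is well defined, with $|\psi'''|\le Ct^{-11/6}$, $|\psi''|\le Ct^{-5/6}$ and $|\psi'|\le C$. For $\theta\in[-1,1]$ put

$$v_\theta(t)=t+\varepsilon\big(\psi(t)+\theta v(t)\big),\qquad \varphi_\theta=J^nv_\theta,\qquad f_\theta=D(\varphi_\theta\circ T).$$

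Then $v_\theta'\ge1-C\varepsilon$, $|v_\theta^{(j)}|\le C\varepsilon\,t^{7/6-j}$ for $j=2,3$, and $v_\theta^{(4)}\ge0$. By (20) and (17), for $\varepsilon$ small enough and all $\theta$,

$$f_\theta\ \ge\ (1-C\varepsilon)\,DS-C\varepsilon\,Y^{1/6}\sum_{j=2,3}S^{7/6-j}\,\Sigma_j[S]\ \ge\ \tfrac12DS>0.$$

The function $\varphi_\theta\circ T$ is continuous on $[0,1]^d$ and vanishes on the lower faces. It is therefore the cumulative function of the finite measure $f_\theta\,dx\,dy$, whose density is positive and $\mathcal C^\infty$ on the open cube.

The image of this measure under $T$ has density $\sum_jB_jv_\theta^{(j)}$. By (21), it does not depend on $\theta$. In particular the total mass $m$ does not depend on $\theta$, and

$$F_\theta=m^{-1}\,\varphi_\theta\circ T$$

is an affine family in $\mathbb F_d$. Since $v_\theta'>0$, each $\varphi_\theta$ is strictly increasing. Consequently

$$\kappa_{F_\theta}(x,y)=\mu_{F_\theta}\big(T\le T(x,y)\big)$$

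does not depend on $\theta$.

As $t\downarrow0$ we have $v_\theta(t)/t\to1+\varepsilon\theta$, and $J$ preserves this limit. This proves (2), so the $F_\theta$ are pairwise distinct. If two of them had the same copula, they would have the same strictly increasing Kendall *d.f.* Their common rank function would then make them equal, by (1). □

### 4.4 Concluding comment

Two *d.f.*'s in $\mathbb K_d$ with the same Kendall ranks differ by a relabelling of their level sets, subject to a linear equation. Up to dimension three, the identity (6) leaves this equation no nontrivial solution. From dimension four on, a solution can emerge from the lowest levels and change the distribution while every rank stays fixed.

Our examples are small perturbations of one another. We do not know how far apart two distributions with the same ranks can be, nor whether Theorem 2 holds for densities that are merely bounded above and below.
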